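\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DPAL}{\textbf{DPAL}}
\newcommand{\DBEL}{\textbf{DBEL}}
\newcommand{\EDPAL}{\textbf{EDPAL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ki}{K^{\infty}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\same}{\operatorname{same}}
\newcommand{\ok}{\mathrm{ok}}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}

\title{Completeness and complexity of\\ depth-bounded public announcement logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-bounded public announcement logic (\DPAL), due to Arthaud and Rinard, describes agents who have a finite budget of modal depth and spend it on the announcements they hear. Its static fragment has a complete axiomatization, but completeness for \DPAL{} itself was left open. We give a sound and complete Hilbert system for the full language, which includes the unbounded knowledge operator $\Ki$. Without $\Ki$, announcements cannot be eliminated once there are two agents. We nevertheless axiomatize this fragment without leaving it, using a calculus with indexed lines and a nonstandard rule that changes the unit of depth.

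For two or more agents, we prove that satisfiability is \textsf{NEXPTIME}-complete and that model checking, previously known to be \textsf{NP}-hard and in \textsf{EXPTIME}, is \textsf{PSPACE}-complete. Both lower bounds hold without $\Ki$ and with commonly known initial depths. For one agent, satisfiability is \textsf{NP}-complete and model checking is in \textsf{P}.

Finally, for Arthaud and Rinard's formulation of the muddy children problem, we give a condition on depths that is both necessary and sufficient.
\end{abstract}

\section{Introduction}

An agent in standard epistemic logic can follow statements about knowledge however deeply they are nested. Arthaud and Rinard~\cite{AR} remove this idealization. In their depth-bounded epistemic logic (\DBEL), an agent has a depth at every state, and $K_a\varphi$ can hold only if the depth of $a$ reaches the modal depth of $\varphi$. The classical operator remains available as $\Ki_a$. Their main theorem is a sound and complete axiomatization of \DBEL, stated both without and with $\Ki$~\cite[Theorems~2.1 and~A.1]{AR}.

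Their dynamic logic \DPAL{} adds public announcements, which cost depth and are missed by agents who cannot afford them. They obtain completeness only for a variant, \EDPAL, in which such an agent loses all of its knowledge. For \DPAL{} they point out two obstacles. Their laws relating announcements to knowledge cover only special cases, and two consecutive announcements cannot be composed into one.

We extend the completeness theorem from \DBEL{} to \DPAL{} in both languages (Section~\ref{sec:ax}). With $\Ki$, we give an unconditional law for knowledge after an announcement and remove announcements from the inside out, so that no composition law is needed (Theorem~\ref{thm:full}). Without $\Ki$ this strategy must fail for two or more agents, because announcements then add expressive power (Proposition~\ref{prop:noreduction}). We get around this by measuring depth in a finer unit. Each agent receives a remainder of depth that no rescaled announcement can consume, and on this remainder $K_a$ can do the work of $\Ki_a$. The result is a complete calculus in which $\Ki$ never appears (Theorem~\ref{thm:fragment}). Its lines are indexed by the unit, so it is not an ordinary Hilbert system.

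We then determine the complexity of \DPAL{} (Section~\ref{sec:complex}). For two or more agents, satisfiability is \textsf{NEXPTIME}-complete, whereas it is \textsf{PSPACE}-complete for \DBEL{} and \EDPAL~\cite[Theorem~5.1]{AR}. Model checking is \textsf{PSPACE}-complete for two or more agents, which closes the gap between \textsf{NP} and \textsf{EXPTIME} in~\cite[Theorem~5.2]{AR}. Neither lower bound needs $\Ki$ or any initial uncertainty about depths. With one agent, the two problems are \textsf{NP}-complete and in \textsf{P}. Model checking is also in \textsf{P} when both the number of agents and their depths are bounded by constants.

Finally, we characterize the depth functions under which a muddy child learns its state from the sequence of announcements studied in~\cite{AR} (Section~\ref{sec:muddy}). This replaces the separate upper and lower bounds given there and corrects the lower bound by one unit at one state.

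\paragraph{Related work}
Kaneko and Suzuki~\cite{KS} bound epistemic reasoning by restricting the permitted chains of modal operators, and Kline~\cite{Kline} applies their logic to three muddy children. Those bounds are global, while depths in \DPAL{} vary between states and change with announcements.

Completeness by reduction axioms goes back to Plaza~\cite{Plaza} and, for event models, to Baltag, Moss and Solecki~\cite{BMS}. Wang and Cao~\cite{WC} analyze the use of a replacement rule in place of composition. Our Definition~\ref{def:T} adapts the usual reduction clauses to two events joined by a state-dependent edge, a feature found in generalized arrow updates~\cite{KR}. Bolander et al.~\cite{Attentive} axiomatize announcements that reach only attentive agents. Satisfiability in their logic has the same complexity as in public announcement logic, where it is \textsf{PSPACE}-complete~\cite{Lutz}. Belardinelli and Rendsvig~\cite{BR} give each agent an attention budget that it knows, emulate the resulting updates in dynamic epistemic logic (DEL), and suggest this as a route to an axiomatization. Their observation that a finite budget can be spent only finitely often reappears in Proposition~\ref{prop:easy}. We know of no earlier use of the rescaling rule.

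Aucher and Schwarzentruber~\cite{AS} prove that DEL with arbitrary event models and union has \textsf{PSPACE}-complete model checking and \textsf{NEXPTIME}-complete satisfiability. Our polynomial-space algorithm follows theirs. De Haan and van de Pol~\cite{HP} prove \textsf{PSPACE}-hardness of model checking for two \textbf{S5} agents and semi-private announcements. We borrow their encoding of truth values by marker states and their contraction argument for one agent. These lower bounds do not transfer directly, since a \DPAL{} formula cannot name the audience of an announcement: the remaining depths decide it. Our \textsf{NEXPTIME} reduction starts from dependency quantified Boolean formulas~\cite{PRA}, as do reductions in modal dependence logic~\cite{LV}. It uses Abramsky and V\"a\"an\"anen's description of dependence as an implication between constancy statements~\cite{AV}.

\section{Depth-bounded public announcement logic}\label{sec:dpal}

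We recall the definitions of~\cite{AR}. Fix a finite nonempty set $\mathcal A$ of agents and a countably infinite set of propositional atoms.

\begin{defi}
The language $\LL^\infty$ is given by
\[
\varphi ::= p \mid E_a^e \mid P_a^e \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_a\varphi \mid \Ki_a\varphi \mid [\varphi]\varphi \qquad (a\in\mathcal A,\ e\in\N).
\]
The fragment $\LL$ omits $\Ki$, and $\HH$ omits both $\Ki$ and announcements. We call a formula \textbf{basic} if it contains no announcement and no operator $K_a$. Propositional atoms and the depth atoms $E_a^e,P_a^e$ have modal depth $0$, and
\begin{gather*}
d(\neg\varphi)=d(\varphi),\qquad d(\varphi\wedge\psi)=\max(d(\varphi),d(\psi)),\\
d(K_a\varphi)=d(\Ki_a\varphi)=1+d(\varphi),\qquad d([\varphi]\psi)=d(\varphi)+d(\psi).
\end{gather*}
\end{defi}

We use the usual Boolean abbreviations, with $d(\top)=0$, and write $\hat K_a\varphi=\neg K_a\neg\varphi$ and $\langle\varphi\rangle\psi=\neg[\varphi]\neg\psi$. For $k\ge d(\varphi)$, the \textbf{padding} $\varphi^{(k)}$ is $\varphi\wedge(\top\vee K_a\cdots K_a\top)$, with $k$ operators for a fixed agent $a$. It is propositionally equivalent to $\varphi$ and has depth exactly $k$.

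\begin{defi}
A model $M=(S,\sim,V,d)$ has a set of states $S$, an equivalence relation $\sim_a$ for each agent, a valuation $V$, and a depth function $d:\mathcal A\times S\to\N$. Propositional atoms and Boolean connectives are read as usual. At a state $s$,
\begin{itemize}
\item $E_a^e$ holds if $d(a,s)=e$, and $P_a^e$ holds if $d(a,s)\ge e$;
\item $\Ki_a\varphi$ holds if $\varphi$ holds throughout the $\sim_a$-class (the $a$-class) of $s$;
\item $K_a\varphi$ holds if $P_a^{d(\varphi)}\wedge\Ki_a\varphi$ does;
\item $[\varphi]\psi$ holds if $(M,s)\not\models\varphi$ or $(M\mid\varphi,(1,s))\models\psi$.
\end{itemize}
The model $M\mid\varphi$ has a \textbf{negative copy} $(0,s)$ of every state $s$ and a \textbf{positive copy} $(1,s)$ of every state satisfying $\varphi$. Its relation for $a$ is the least equivalence relation on these states that relates $(i,s)$ to $(i,s')$ when $s\sim_a s'$, and $(1,s)$ to $(0,s)$ when $d(a,s)<d(\varphi)$. Copies inherit their valuation and depths, except that $a$ has depth $d(a,s)-d(\varphi)$ at $(1,s)$ whenever this number is nonnegative.
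\end{defi}

A model has \textbf{unambiguous depths} if each $d(a,\cdot)$ is constant on every $a$-class, and \textbf{common depths} if each $d(a,\cdot)$ is constant on $S$. We say that an $a$-class \textbf{misses} $\varphi$ if one of its states satisfies $\varphi\wedge\neg P_a^{d(\varphi)}$. Equivalently, $\Ki_a(\varphi\to P_a^{d(\varphi)})$ is false on the class.

\begin{lmm}\label{lem:classes}
Let $C$ be an $a$-class of $M$, and let $C^0$ and $C^1$ be the sets of negative and positive copies of its states in $M\mid\varphi$. If $C$ misses $\varphi$, then $C^0\cup C^1$ is an $a$-class. Otherwise $C^0$ is an $a$-class, and so is $C^1$ if it is nonempty.
\end{lmm}
\begin{proof}
No generating pair leaves $C^0\cup C^1$. The pairs of the first kind connect each of $C^0$ and $C^1$. There is a pair of the second kind between them exactly when $C$ misses $\varphi$.
\end{proof}

Updates therefore preserve unambiguous depths. If $a$ has constant depth below $d(\varphi)$ on $C$, its depth does not change there, and otherwise $C^0$ and $C^1$ are separated.

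After $r$ updates we write a state as $(\sigma,s)$. Its \textbf{origin} $s$ is a state of the initial model, and its \textbf{history} $\sigma\subseteq\{1,\dots,r\}$ lists the updates at which the positive copy was taken. By Lemma~\ref{lem:classes}, $a$-related states have $a$-related origins, and states with equal histories and $a$-related origins are $a$-related.

\section{Axiomatizations}\label{sec:ax}

\subsection{The full language}

An agent who misses an announcement considers negative copies possible. These need not satisfy the same formulas as their origins, since they can be linked back to positive copies. We therefore describe both kinds of copy together.

\begin{defi}\label{def:T}
For $\beta\in\LL^\infty$ and $k\in\N$, the maps $T^0=T^0_{\beta,k}$ and $T^1=T^1_{\beta,k}$ are defined on basic formulas. Both fix propositional atoms and commute with $\neg$ and $\wedge$. For $X\in\{E,P\}$,
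\begin{align*}
T^0(X_a^e)&=X_a^e,\\
T^1(X_a^e)&=X_a^{e+k}\vee(\neg P_a^k\wedge X_a^e),\\
T^0(\Ki_a\chi)&=\Ki_aT^0\chi\wedge\bigl(\Ki_a(\beta\to P_a^k)\vee\Ki_a(\beta\to T^1\chi)\bigr),\\
T^1(\Ki_a\chi)&=\Ki_a(\beta\to T^1\chi)\wedge\bigl(\Ki_a(\beta\to P_a^k)\vee\Ki_aT^0\chi\bigr).
\end{align*}
The translation $t$ from $\LL^\infty$ to basic formulas fixes all atoms, commutes with $\neg$, $\wedge$ and $\Ki_a$, and satisfies
\[
t(K_a\psi)=P_a^{d(\psi)}\wedge\Ki_a\,t(\psi),\qquad
t([\alpha]\psi)=t(\alpha)\to T^1_{t(\alpha),\,d(\alpha)}\,t(\psi).
\]
\end{defi}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||r|l||}
\hline
Propositional tautologies & all instances\\
Deduction & $(\Ki_a\varphi\wedge\Ki_a(\varphi\to\psi))\to\Ki_a\psi$\\
Truth & $\Ki_a\varphi\to\varphi$\\
Positive introspection & $\Ki_a\varphi\to\Ki_a\Ki_a\varphi$\\
Negative introspection & $\neg\Ki_a\varphi\to\Ki_a\neg\Ki_a\varphi$\\
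Exact depths & $P_a^e\leftrightarrow\neg\bigvee_{e'<e}E_a^{e'}$\\
Unique depth & $\neg(E_a^e\wedge E_a^{e'})$ for $e\ne e'$\\
\textit{Modus ponens} & from $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
Necessitation & from $\varphi$ infer $\Ki_a\varphi$\\
\hline\hline
Bounded knowledge & $K_a\varphi\leftrightarrow(P_a^{d(\varphi)}\wedge\Ki_a\varphi)$\\
Atomic permanence & $[\varphi]p\leftrightarrow(\varphi\to p)$\\
Depth adjustment & $[\varphi]X_a^e\leftrightarrow\bigl(\varphi\to X_a^{e+k}\vee(\neg P_a^k\wedge X_a^e)\bigr)$\\
Negation announcement & $[\varphi]\neg\psi\leftrightarrow(\varphi\to\neg[\varphi]\psi)$\\
Conjunction announcement & $[\varphi](\psi\wedge\psi')\leftrightarrow([\varphi]\psi\wedge[\varphi]\psi')$\\
Knowledge announcement & $[\varphi]\Ki_a\chi\leftrightarrow\bigl(\varphi\to\Ki_a[\varphi]\chi\wedge(\Ki_a(\varphi\to P_a^k)\vee\Ki_aT^0_{\varphi,k}\chi)\bigr)$\\
Replacement & from $\psi\leftrightarrow\psi'$ infer $[\varphi]\psi\leftrightarrow[\varphi]\psi'$\\
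\hline
\end{tabular}
\caption{Axiomatization of \DPAL{} over $\LL^\infty$. Here $k=d(\varphi)$, $X\in\{E,P\}$, and $\chi$ is basic. The upper block and bounded knowledge are from~\cite{AR}.}\label{tab:full}
\end{table}

\begin{thm}\label{thm:full}
Table~\ref{tab:full} is sound and complete for \DPAL{} over $\LL^\infty$. With the additional axioms $E_a^e\to\Ki_aE_a^e$, it is sound and complete for models with unambiguous depths.
\end{thm}

We first establish what the maps of Definition~\ref{def:T} express.

\begin{lmm}\label{lem:T}
Suppose that $k=d(\varphi)$ and that $\beta$ and $\varphi$ hold at the same states of $M$. For every basic $\chi$ and every state $(i,s)$ of $M\mid\varphi$,
\[
(M\mid\varphi,(i,s))\models\chi\iff(M,s)\models T^i_{\beta,k}\chi.
\]
\end{lmm}
\begin{proof}
We use induction on $\chi$, for both values of $i$ at once. The atomic cases restate the update of valuations and depths, and the Boolean cases are immediate. For $\Ki_a\chi$, let $C$ be the $a$-class of $s$. By induction, $\chi$ holds throughout $C^0$ if and only if $s$ satisfies $\Ki_aT^0\chi$, and throughout $C^1$ if and only if $s$ satisfies $\Ki_a(\beta\to T^1\chi)$. By Lemma~\ref{lem:classes}, the class of $(i,s)$ is $C^i$ when $s$ satisfies $\Ki_a(\beta\to P_a^k)$, and $C^0\cup C^1$ otherwise. This gives both clauses.
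\end{proof}

\begin{lmm}\label{lem:t}
For every $\varphi\in\LL^\infty$, Table~\ref{tab:full} derives $\varphi\leftrightarrow t(\varphi)$. Moreover,
\begin{enumerate}
\item[(i)] $d(T^i_{\beta,k}\chi)\le d(\beta)+d(\chi)$ for basic $\chi$, and $d(t(\varphi))\le d(\varphi)$;
\item[(ii)] if all superscripts of depth atoms in $\varphi$ are at most $e\in\N$, those in $t(\varphi)$ are at most $e+d(\varphi)$;
\item[(iii)] $t(\varphi)$ has $2^{O(|\varphi|)}$ distinct subformulas.
\end{enumerate}
\end{lmm}
\begin{proof}
Deduction and necessitation allow provably equivalent formulas to be exchanged under Boolean connectives and $\Ki$. Induction on basic $\chi$ then gives
\begin{equation}\label{eq:push}
\vdash[\alpha]\chi\leftrightarrow(\alpha\to T^1_{\alpha,d(\alpha)}\chi)
\end{equation}
for every $\alpha$. Each case uses the corresponding announcement axiom. In the modal case, the induction hypothesis turns $\Ki_a[\alpha]\chi$ into $\Ki_a(\alpha\to T^1\chi)$.

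We now derive $\varphi\leftrightarrow t(\varphi)$ by induction on $\varphi$. For $K_a\psi$, apply bounded knowledge and then exchange $\psi$ for $t(\psi)$ under $\Ki_a$. For $[\alpha]\psi$, replacement gives $[\alpha]\psi\leftrightarrow[\alpha]t(\psi)$, and we apply~\eqref{eq:push} to $t(\psi)$. On the right of~\eqref{eq:push}, the parameter $\alpha$ occurs only under Boolean connectives and $\Ki$, so it can be exchanged for $t(\alpha)$. The other cases are immediate.

The first bound in (i) follows by induction on $\chi$, and it yields the second by induction on $\varphi$. For (ii), note that $T^i_{\beta,k}$ raises superscripts of $\chi$ by at most $k$ and otherwise introduces only $k$ and the superscripts of $\beta$.

For (iii), let $N$ count distinct subformulas. Apart from subformulas of $\beta$, each subformula of $\chi$ contributes a bounded number of subformulas to $T^0\chi$ and $T^1\chi$. Hence $N(t([\alpha]\psi))\le N(t(\alpha))+\kappa N(t(\psi))$ for an absolute constant $\kappa$. Every other constructor adds a bounded number of subformulas, and the bound follows by induction.
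\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For the soundness of knowledge announcement, let $s$ satisfy $\varphi$ and have $a$-class $C$. The formula $\Ki_a[\varphi]\chi$ says that $\chi$ holds throughout $C^1$. By Lemma~\ref{lem:T}, $\Ki_aT^0_{\varphi,k}\chi$ says that it holds throughout $C^0$. The axiom now follows from Lemma~\ref{lem:classes}. The other axioms follow directly from the semantics. Replacement is sound for both classes of models because both are closed under updates.

If $\varphi$ is valid, then so is the basic formula $t(\varphi)$, by soundness and Lemma~\ref{lem:t}. The static completeness theorem, in the form of Lemma~\ref{lem:static} in Appendix~\ref{app:ax}, derives $t(\varphi)$. Lemma~\ref{lem:t} then derives $\varphi$. The argument for unambiguous depths is the same.
\end{proof}

\paragraph{Discussion}
Equivalent formulas of different depths cannot be exchanged under $K_a$ or as announced formulas. This is why $t$ retains the original numbers $d(\psi)$ and $d(\alpha)$.

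Knowledge announcement takes the place of the conditional laws (KP$'$) and (TA$'$) of~\cite{AR}. We use neither, and (KP$'$) needs a restriction on depth atoms. In a single state where $a$ has depth $0$ and $b$ has depth $1$, its premise holds for $\varphi=K_b\top$ and $\psi=E_b^1$, but $K_a\psi$ is true and $[\varphi]K_a\psi$ is false.

Since every formula is equivalent to a basic one, truth in \DPAL{} is invariant under bisimulations that preserve valuations and depths.

\subsection{The fragment without unbounded knowledge}

The main axiomatizations in~\cite{AR} avoid $\Ki$. For \DPAL, this cannot be achieved by reducing $\LL$ to $\HH$.

\begin{prop}\label{prop:noreduction}
For distinct agents $a$ and $b$, the formula $[K_bp]K_a(q\vee E_b^1)$ is not equivalent to any formula of $\HH$, even over models with common depths.
\end{prop}
\begin{proof}
Let $M$ have states $s,u,v$, with $a$-classes $\{s,u\},\{v\}$ and $b$-classes $\{s\},\{u,v\}$. The atom $p$ holds exactly at $s$ and $u$, and $q$ holds exactly at $s$. Agent $b$ has depth $1$ everywhere and all other agents have depth $0$. Any further agent has the identity relation. Let $M'$ be the restriction of $M$ to $\{s,u\}$.

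In both models the class $\{s,u\}$ misses $K_bp$. The only copy of $s$ or $u$ that could refute $q\vee E_b^1$ is $(1,u)$. It does refute it in $M'\mid K_bp$, and it does not exist in $M\mid K_bp$. So the formula holds at $(M,s)$ and fails at $(M',s)$.

These two pointed models agree on $\HH$, by induction on formulas. For an agent other than $a$, the class of $s$ is a singleton and the induction hypothesis applies. A formula $K_a\psi$ is false in both if $d(\psi)>0$. Otherwise its value depends only on the valuations and depths at $s$ and $u$.
\end{proof}

For $c\ge1$, call a model \textbf{$c$-regular} if all its depths are congruent to $-1$ modulo $c$. Every model is $1$-regular. An announcement whose depth is a multiple of $c$ preserves $c$-regularity, so it leaves every agent with depth at least $c-1$.

\begin{defi}
Fix $c\ge1$. The \textbf{rescaling} $\varphi\mapsto\varphi^{\times c}$ on $\LL$ fixes propositional atoms, commutes with $\neg$ and $\wedge$, and satisfies
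\begin{align*}
(P_a^e)^{\times c}&=P_a^{ce}, & (K_a\psi)^{\times c}&=P_a^{c\,d(\psi)}\wedge K_a\psi^{\times c},\\
(E_a^e)^{\times c}&=E_a^{ce+c-1}, & ([\alpha]\psi)^{\times c}&=\bigl[(\alpha^{\times c})^{(c\,d(\alpha))}\bigr]\psi^{\times c}.
\end{align*}
Inductively $d(\varphi^{\times c})\le c\,d(\varphi)$, so the padding is defined. For $\beta\in\HH$, the maps $\bar T^i_{\beta,k}:\HH\to\HH$ are given by the clauses for $T^i_{\beta,k}$, with $K_a$ written for $\Ki_a$ throughout.
\end{defi}

Table~\ref{tab:fragment} derives judgments $\vdash_c\varphi$ with $\varphi\in\LL$. Such a judgment is meant to say that $\varphi$ holds throughout all $c$-regular models. The axioms are available at every index $c$, and only the last rule changes the index.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||r|l||}
\hline
From Table~\ref{tab:full} & tautologies, exact depths, unique depth, \textit{modus ponens}\\
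Deduction & $(K_a\varphi\wedge K_a(\varphi\to\psi))\to K_a\psi$\\
Truth & $K_a\varphi\to\varphi$\\
Positive introspection & $(K_a\varphi\wedge P_a^{d(\varphi)+1})\to K_a(P_a^{d(\varphi)}\to K_a\varphi)$\\
Negative introspection & $(\neg K_a\varphi\wedge P_a^{d(\varphi)+1})\to K_a\neg K_a\varphi$\\
Depth monotonicity & $P_a^{e+1}\to P_a^e$\\
Depth deduction & $K_a\varphi\to P_a^{d(\varphi)}$\\
Necessitation & from $\varphi$ infer $P_a^{d(\varphi)}\to K_a\varphi$\\
\hline\hline
Regularity & $\neg E_a^e$ for $e\not\equiv-1\pmod c$\\
Reduction & $[\beta^{(k)}]\chi\leftrightarrow(\beta\to\bar T^1_{\beta,k}\chi)$ for $\beta,\chi\in\HH$,\\
 & \quad if $d(\beta)+d(\chi)\le c$, $d(\beta)\le k$, and $c$ divides $k$\\
Replacement & from $\varphi\leftrightarrow\varphi'$ and $\psi\leftrightarrow\psi'$ infer $[\varphi]\psi\leftrightarrow[\varphi']\psi'$,\\
 & \quad if $d(\varphi)=d(\varphi')$ is a multiple of $c$\\
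Rescaling & from $\vdash_c\varphi^{\times c}$ infer $\vdash_1\varphi$\\
\hline
\end{tabular}
\caption{Axiomatization of \DPAL{} over $\LL$. The upper block is the system for \DBEL{} of~\cite[Theorem~2.1]{AR}, with instances taken from $\LL$.}\label{tab:fragment}
\end{table}

\begin{thm}\label{thm:fragment}
A formula $\varphi\in\LL$ is valid in \DPAL{} if and only if the indexed calculus of Table~\ref{tab:fragment} derives $\vdash_1\varphi$.
\end{thm}
\begin{proof}
For soundness, we check that every derivable judgment has its intended meaning. The upper block and regularity follow directly from the semantics. In replacement, if $M$ is $c$-regular, then $M\mid\varphi$ and $M\mid\varphi'$ are the same $c$-regular model, on which $\psi$ and $\psi'$ agree.

For reduction, let $M$ be $c$-regular, so that $M\mid\beta^{(k)}$ is too. All depths in these models are at least $c-1$. Changing every $K_a$ to $\Ki_a$ therefore preserves the truth of formulas in $\HH$ of depth at most $c$. This applies to $\beta$, to $\chi$, and by Lemma~\ref{lem:t}(i) to $\bar T^1_{\beta,k}\chi$. The axiom thus follows from Lemma~\ref{lem:T}, with announced formula $\beta^{(k)}$.

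For rescaling, let $M^{\times c}$ be the $c$-regular model obtained from an arbitrary model $M$ by changing each depth $e$ to $ce+c-1$. It suffices to show that
\[
(M,s)\models\varphi\iff(M^{\times c},s)\models\varphi^{\times c}.
\]
We use induction on $\varphi$, for all $M$ at once. We have $e\ge k$ if and only if $ce+c-1\ge ck$. This settles depth atoms and, since $d(\psi^{\times c})\le c\,d(\psi)$, also $K_a\psi$. For $[\alpha]\psi$, put $k=d(\alpha)$. The same equivalence, the identity $(ce+c-1)-ck=c(e-k)+c-1$, and the induction hypothesis for $\alpha$ give
\[
(M\mid\alpha)^{\times c}=M^{\times c}\mid(\alpha^{\times c})^{(ck)}.
\]
The induction hypothesis for $\psi$ finishes this case.

For completeness, let $\varphi\in\LL$ be valid. Then $t(\varphi)$ is valid. By Lemma~\ref{lem:static}, it has a derivation $\Delta$ that consists of basic formulas and uses only the upper block of Table~\ref{tab:full}. Choose $c$ greater than $d(\varphi)$ and than the depth of every line of $\Delta$. For basic $\chi$, obtain $\chi^*\in\HH$ by rescaling its depth atoms and changing every $\Ki_a$ to $K_a$. Note that $d(\chi^*)=d(\chi)$.

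We first show $\vdash_c\chi^*$ for each line $\chi$ of $\Delta$. Regularity and exact depths give $\vdash_cP_a^e$ for all $e<c$. This discharges the depth conditions in necessitation and in both introspection axioms. For positive introspection, we also use $\vdash_cK_aP_a^e$ and deduction to remove the inner condition $P_a^e$. The image of an exact depths axiom is
\[
P_a^{ce}\leftrightarrow\neg\bigvee_{e'<e}E_a^{ce'+c-1},
\]
which follows from exact depths and regularity. The other axioms and \textit{modus ponens} are mapped to instances of their counterparts. Hence $\vdash_ct(\varphi)^*$.

We next show $\vdash_c\psi^{\times c}\leftrightarrow t(\psi)^*$ by induction on subformulas $\psi$ of $\varphi$. The atomic and Boolean cases are immediate. For a subformula $K_a\psi$, both $\psi^{\times c}$ and $t(\psi)^*$ have depth at most $c\,d(\psi)$. The induction hypothesis, necessitation, depth monotonicity and deduction give
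\[
\vdash_cP_a^{c\,d(\psi)}\to\bigl(K_a\psi^{\times c}\leftrightarrow K_a\,t(\psi)^*\bigr),
\]
which suffices. For a subformula $[\alpha]\psi$, put $k=d(\alpha)$, $\beta=t(\alpha)^*$ and $\chi=t(\psi)^*$. The paddings $(\alpha^{\times c})^{(ck)}$ and $\beta^{(ck)}$ are provably equivalent and both have depth $ck$. Also $d(\beta)\le ck$ and $d(\beta)+d(\chi)\le d(\varphi)<c$. Replacement followed by reduction gives
\[
\vdash_c([\alpha]\psi)^{\times c}\leftrightarrow(\beta\to\bar T^1_{\beta,ck}\chi).
\]
Adding $k$ to a superscript before rescaling is the same as adding $ck$ afterwards. Thus $(T^i_{t(\alpha),k}\theta)^*=\bar T^i_{\beta,ck}(\theta^*)$ for all basic $\theta$, by induction on $\theta$. The right-hand side of the displayed equivalence is therefore $t([\alpha]\psi)^*$.

Together these give $\vdash_c\varphi^{\times c}$, and rescaling yields $\vdash_1\varphi$.
\end{proof}

\section{Complexity}\label{sec:complex}

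Model checking takes as input an explicitly given finite model, a state and a formula. The results of this section hold whether numbers are written in unary or in binary. The upper bounds in the next two theorems also allow the set of agents to be part of the input.

\begin{thm}\label{thm:sat}
For two or more agents, satisfiability in \DPAL{} is \textsf{NEXPTIME}-complete. This holds over both $\LL^\infty$ and $\LL$, and for arbitrary, unambiguous or common depths in the initial model.
\end{thm}

\begin{thm}\label{thm:mc}
For two or more agents, model checking in \DPAL{} is \textsf{PSPACE}-complete. It is already \textsf{PSPACE}-hard over $\LL$, on two-agent models with common depths in which both relations are total.
\end{thm}

The upper bounds are Propositions~\ref{prop:nexp} and~\ref{prop:pspace} in Appendix~\ref{app:complex}. Both lower bounds use a sequence of announcements $\pi_1^{(k_1)},\dots,\pi_r^{(k_r)}$, where each $\pi_j$ is a Boolean combination of propositional atoms. After such a sequence, $(\sigma,s)$ is a state exactly when $s$ satisfies $\pi_j$ for all $j\in\sigma$.

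For $e\in\N$, define the \textbf{record} $\rho_e(\sigma)\subseteq\sigma$ as follows. Start with budget $e$ and scan $\sigma$ in increasing order. If $k_j$ is at most the current budget, keep $j$ and subtract $k_j$. Otherwise skip $j$. Note that $\rho_e(\rho_e(\sigma))=\rho_e(\sigma)$.

\begin{lmm}\label{lem:record}
Suppose that $a$ has constant depth $e$ on an $a$-class $C$ of the initial model. After the announcements above, the $a$-class of a state $(\sigma,s)$ with $s\in C$ consists of the states $(\tau,u)$ with $u\in C$ and $\rho_e(\tau)=\rho_e(\sigma)$. The depth of $a$ on this class is $e-\sum_{j\in\rho_e(\sigma)}k_j$.
\end{lmm}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Consider the class with record $R$ before the last update, and apply Lemma~\ref{lem:classes}. If its depth is below $k_r$, all copies of its states form one class, with unchanged depth and record. Otherwise the negative copies form a class with record $R$ and unchanged depth. The positive copies, if any, form a class with record $R\cup\{r\}$ and depth lowered by $k_r$.
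\end{proof}

We encode an assignment $v\in\{0,1\}^n$ by the $n$-element set
\[
\code(v)=\{i:v_i=1\}\cup\{n+i:v_i=0\}\subseteq\{1,\dots,2n\}.
\]
The reductions mention only two agents, $a$ and $b$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sat}]
A dependency quantified Boolean formula consists of a propositional formula $\theta(x_1,\dots,x_n,y_1,\dots,y_m)$ and sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$. It is true if there are functions $f_l:\{0,1\}^n\to\{0,1\}$, each depending only on the coordinates in $I_l$, such that $\theta(v,f_1(v),\dots,f_m(v))$ holds for all $v$. Deciding this is \textsf{NEXPTIME}-complete~\cite{PRA}.

We store a table of these functions in one $b$-class. Agent $a$ will miss every announcement, so that $K_a$ ranges over the subtables selected by sets of literals.

Take fresh atoms $\ell,q_1,\dots,q_{2n}$, where $\ell$ marks the rows of the table. Put $\lambda_i=x_i$ and $\lambda_{n+i}=\neg x_i$ for $i\le n$. For $j\le2n$ and any atom $z$, let
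\begin{gather*}
\pi_j=\neg q_j\wedge(\ell\to\lambda_j),\qquad
\mu_j=q_j\wedge\neg\ell\wedge\bigwedge_{j'\ne j}\neg q_{j'},\\
\same(z)=K_b(\ell\to z)\vee K_b(\ell\to\neg z).
\end{gather*}
A state satisfying $\mu_j$ satisfies $\pi_{j'}$ exactly when $j'\ne j$. Define
\begin{align*}
\Psi_1&=\Bigl(\bigwedge_{i\le n}\hat K_b(q_i\vee q_{n+i})\Bigr)\to\hat K_b\ell,\\
\Psi_2&=\bigwedge_{l\le m}\Bigl(\Bigl(\bigwedge_{i\in I_l}\same(x_i)\Bigr)\to\same(y_l)\Bigr),\\
\Phi&=K_aE_a^1\wedge K_b\bigl(E_b^{4n}\wedge(\ell\to\theta)\bigr)\wedge\bigwedge_{j\le2n}\hat K_b\mu_j
\wedge\langle\pi_1^{(2)}\rangle\cdots\langle\pi_{2n}^{(2)}\rangle K_a(\Psi_1\wedge\Psi_2).
\end{align*}
The formula $\Phi$ is in $\LL$ and is computable in polynomial time. Every announcement costs $2$, so $\rho_1(\sigma)=\emptyset$ and $\rho_{4n}(\sigma)=\sigma$ for all $\sigma$. Each displayed $K_b$ has an argument of depth $0$, and so acts as $\Ki_b$.

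Suppose that $\Phi$ holds at a state $s$ of an arbitrary model, and let $B$ be the $b$-class of $s$. Then $s$ satisfies every $\pi_j$, so every $(\sigma,s)$ exists. The first two conjuncts let us apply Lemma~\ref{lem:record} to both classes of $s$. All states $(\sigma,s)$ are thus $a$-related, and all satisfy $\Psi_1\wedge\Psi_2$. The $b$-class of $(\sigma,s)$ is $\{\sigma\}\times B_\sigma$, where
\[
B_\sigma=\{u\in B: u\text{ satisfies }\pi_j\text{ for all }j\in\sigma\}.
\]
For $\sigma=\code(v)$, the states satisfying $\mu_j$ with $j\notin\sigma$ make the premise of $\Psi_1$ true. We can therefore choose $u_v\in B_{\code(v)}$ satisfying $\ell$. This state gives $x_1,\dots,x_n$ the values $v$ and satisfies $\theta$. Let $f_l(v)$ be the value of $y_l$ at $u_v$.

If $v$ and $v'$ agree on $I_l$, take $\sigma=\code(v)\cap\code(v')$. Both $u_v$ and $u_{v'}$ are in $B_\sigma$, and $\same(x_i)$ holds at $(\sigma,s)$ for each $i\in I_l$. By $\Psi_2$, we get $f_l(v)=f_l(v')$. The given instance is therefore true.

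Conversely, suppose that suitable functions $f_l$ exist. Build a model with a state $s$ where no propositional atom holds, states $w_j$ where only $q_j$ holds, and states $u_v$ for $v\in\{0,1\}^n$. At $u_v$, the atom $\ell$ holds, no $q_j$ holds, $x_i$ has value $v_i$, and $y_l$ has value $f_l(v)$. Give $a$ the identity relation and depth $1$, and give $b$ the total relation and depth $4n$. Any other agent gets the identity relation and depth $0$. This model has common depths, and the first three conjuncts of $\Phi$ hold at $s$.

All announcements succeed at $s$. The final $a$-class consists of the states $(\sigma,s)$, where $a$ still has depth $1=d(\Psi_1\wedge\Psi_2)$. If the premise of $\Psi_1$ holds at $(\sigma,s)$, then $\sigma$ contains no pair $\{i,n+i\}$. Hence $\sigma\subseteq\code(v)$ for some $v$, and $(\sigma,u_v)$ witnesses $\hat K_b\ell$. The formula $\Psi_2$ holds because each $f_l$ depends only on $I_l$. Thus $s$ satisfies $\Phi$.
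\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mc}]
We reduce from the truth of quantified Boolean formulas $Q_1x_1\cdots Q_nx_n\,\theta$ with $n\ge1$, which is \textsf{PSPACE}-complete~\cite{SM}. Agent $a$ will spend its depth on announcements too expensive for $b$. After that, $b$ is the deeper agent and hears announcements that $a$ misses. Each agent can thereby hold an assignment of which the other is ignorant.

Set
\[
e_b=2n(n+1)+n,\qquad e_a=n(e_b+1)+n.
\]
The model has states $s,w_1,\dots,w_{4n}$, two total relations, and constant depths $e_a$ and $e_b$. The atom $q_j$ holds only at $w_j$. Let $\alpha_j$ be $\neg q_j$, padded to depth $e_b+1$ for $j\le2n$ and to depth $n+1$ for $2n<j\le4n$. We work in the model reached after $\alpha_1,\dots,\alpha_{4n}$, and write $\rho_g$ for $\rho_{e_g}$, where $g\in\{a,b\}$.

The record $\rho_b(\sigma)$ is $\sigma\cap\{2n+1,\dots,4n\}$. If $\sigma$ has at least $n$ elements in $\{1,\dots,2n\}$, then $\rho_a(\sigma)$ consists of its $n$ smallest elements, and $a$ is left with depth $n$. Otherwise $a$ has depth greater than $e_b$ after the first $2n$ announcements, and $\rho_a(\sigma)=\sigma$. In every case both agents retain depth at least $n$.

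The formula $K_g\neg q_j$ holds at $(\sigma,u)$ exactly when $j\in\rho_g(\sigma)$. Indeed, if $j\in\rho_g(\sigma)$, then by Lemma~\ref{lem:record} every history in the $g$-class contains $j$, so the class contains no copy of $w_j$. If $j\notin\rho_g(\sigma)$, the class contains $(\rho_g(\sigma),w_j)$.

Put $o_a=0$ and $o_b=2n$. We say that $g$ \emph{holds} $v\in\{0,1\}^n$ at $(\sigma,u)$ if $\rho_g(\sigma)$ is the shifted set $o_g+\code(v)$. Define
\[
x_i^g=K_g\neg q_{o_g+i},\qquad
\ok_g=\bigwedge_{i\le n}\bigl(x_i^g\leftrightarrow\neg K_g\neg q_{o_g+n+i}\bigr).
\]
We need two facts.
\begin{enumerate}
\item[(a)] The formula $\ok_g$ is true exactly when $g$ holds some assignment $v$, and then $x_i^g$ has value $v_i$. For $g=a$, this uses that a record with $n$ elements in $\{1,\dots,2n\}$ has no others.
\item[(b)] If $g$ holds $v$ at a state, it holds $v$ throughout the $g$-class, and the other agent holds every assignment somewhere in that class. Indeed, for any $v$ and $v'$, the copy of $s$ with history $\code(v)\cup(2n+\code(v'))$ is a state where $a$ holds $v$ and $b$ holds $v'$. Lemma~\ref{lem:record} places it in the required classes.
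\end{enumerate}

Let $g_i=a$ for even $i$ and $g_i=b$ for odd $i$. Put $F_n=\theta(x_1^{g_n},\dots,x_n^{g_n})$, and for $i=n,\dots,1$ put
\[
G_i=\ok_{g_i}\wedge\bigwedge_{j<i}(x_j^a\leftrightarrow x_j^b),\qquad
F_{i-1}=\begin{cases}
K_{g_{i-1}}(G_i\to F_i)&\text{if }Q_i=\forall,\\
\hat K_{g_{i-1}}(G_i\wedge F_i)&\text{if }Q_i=\exists.
\end{cases}
\]
We have $d(F_i)\le n-i+1$. Every knowledge operator in $F_0$ thus has an argument of depth at most $n$, and acts as $\Ki$.

We claim that at a state where $g_i$ holds $v$, the formula $F_i$ has the truth value of
\[
Q_{i+1}x_{i+1}\cdots Q_nx_n\,\theta(v_1,\dots,v_i,x_{i+1},\dots,x_n).
\]
For $i=n$ this follows from (a). Assume the claim for $i$, and let $g_{i-1}$ hold $v$. By (a) and (b), $g_i$ holds an assignment at each $G_i$-state of the $g_{i-1}$-class, and the assignments that occur are exactly those agreeing with $v$ below $i$. By the claim for $i$, the value of $F_i$ at these states depends only on the $i$th coordinate. Both values of that coordinate occur, which proves the claim for $i-1$.

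At $(\{1,\dots,4n\},s)$, agent $a$ holds $(1,\dots,1)$. Hence $[\alpha_1]\cdots[\alpha_{4n}]F_0$ is true at $s$ exactly when the quantified Boolean formula is true. All numbers are $O(n^3)$, so the reduction takes polynomial time even in unary.
\end{proof}

The model-checking reduction uses two agents and depths that grow with the input. The next result, proved in Appendix~\ref{app:complex}, shows that for a fixed set of agents neither can be avoided unless $\textsf{P}=\textsf{PSPACE}$.

\begin{prop}\label{prop:easy}
Over $\LL^\infty$, the following hold.
\begin{enumerate}
\item[(i)] For one agent, satisfiability is \textsf{NP}-complete and model checking is in \textsf{P}.
\item[(ii)] For a fixed set of agents and a fixed $D\in\N$, model checking is in \textsf{P} on models whose depths are at most $D$.
\end{enumerate}
\end{prop}

\section{Muddy children}\label{sec:muddy}

We follow the formulation of~\cite[Section~6]{AR}. The children are $0,\dots,n-1$, and a state is a nonempty set of muddy children. The atom $m_i$ says that child $i$ is muddy, and two states are $i$-related when they agree on all other children. The depth function is arbitrary. Fix $1\le k\le n$ and put $s_i=\{i,\dots,k-1\}$ for $0\le i<k$. The actual state is $s_0$. With $\alpha_j=\neg K_jm_j$, which has depth $1$, child $0$ solves the problem if $s_0$ satisfies
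\[
\varphi_k=\langle\alpha_{k-1}\rangle\cdots\langle\alpha_1\rangle K_0m_0.
\]

\begin{thm}[Exact bound]\label{thm:muddy}
In \DPAL, the formula $\varphi_k$ holds at $s_0$ if and only if, for every $0\le i\le k-2$,
\begin{equation}
d(i,s_i)\ge k-1-i\qquad\text{and}\qquad d(i,s_{i+1})\ge k-2-i.\tag{$C_i$}
\end{equation}
\end{thm}
\begin{proof}
Let $M_{k-1}$ be the initial model and let $M_{j-1}=M_j\mid\alpha_j$. Thus $M_i$ results from $k-1-i$ updates. Call a copy \emph{full} if it was positive at every update.

First, if a state $s$ contains a child numbered at most $i$, then $M_i$ has a copy of $s$ with every history. This is trivial for $i=k-1$. To pass from $j$ to $j-1$, let $s$ contain a child numbered at most $j-1$. Both $s$ and $s\setminus\{j\}$ have all their copies in $M_j$, and copies with equal histories are $j$-related. So $\alpha_j$ holds at every copy of $s$, as required. In particular, all announcements in $\varphi_k$ succeed at $s_0$.

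We now prove the following by descending induction on $i$: in $M_i$, a copy of $s_i$ satisfies $K_im_i$ if and only if it is full and $(C_j)$ holds for all $i\le j\le k-2$. The case $i=0$ is the theorem. The case $i=k-1$ holds because $s_{k-1}$ is alone in its class for child $k-1$.

Let $i\le k-2$ and $r=k-1-i$. The initial $i$-class of $s_i$ is $\{s_i,s_{i+1}\}$. A copy of $s_i$ therefore satisfies $K_im_i$ exactly when its $i$-class contains no copy of $s_{i+1}$. All copies of $s_{i+1}$ exist in $M_{i+1}$. By the induction hypothesis, all its non-full copies exist in $M_i$, and its full copy is absent from $M_i$ exactly when $(C_{i+1}),\dots,(C_{k-2})$ hold. Since copies of $s_i$ and $s_{i+1}$ with equal histories are $i$-related, $K_im_i$ can hold only at the full copy of $s_i$, and only under these conditions. Assume them from now on.

Follow the $i$-class of the full copy of $s_i$ through the $r$ updates. If it misses one, it acquires a non-full copy of $s_i$. It keeps such a copy afterwards, since all copies of $s_i$ exist and positive copies of related states are related. In $M_i$ it then contains the copy of $s_{i+1}$ with the same history, and $K_im_i$ fails. If it misses no update, it contains only full copies, so it ends as a singleton and $K_im_i$ holds.

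Suppose that it has missed none of the first $l-1$ updates, where $1\le l\le r$. It then consists of the full copies of $s_i$ and $s_{i+1}$, at which child $i$ has depths $d(i,s_i)-(l-1)$ and $d(i,s_{i+1})-(l-1)$. Both satisfy the next announcement if $l<r$, and only the first does if $l=r$. The class misses this announcement exactly when child $i$ has depth $0$ at a copy satisfying it. Hence no update is missed if and only if $d(i,s_i)\ge r$ and $d(i,s_{i+1})\ge r-1$. This is $(C_i)$.
\end{proof}

\paragraph{Discussion}
The sufficient condition in~\cite[Theorem~6.1]{AR} constrains the depth of child $i\le k-2$ at $2^{i+1}$ states. Theorem~\ref{thm:muddy} shows that at most two of them matter. For unambiguous depths, the criterion is simply that $d(i,s_i)\ge k-1-i$ for each $i\le k-2$.

The necessary condition $K_0P_0^{k-1}$ in~\cite[Theorem~6.2]{AR} is thus correct for unambiguous depths. In general it asks for one unit too many at $s_1$, where the last announcement is false. For example, if $n=k=2$, $d(0,s_0)=1$ and $d(0,s_1)=0$, then $\varphi_2$ holds at $s_0$ and $K_0P_0^1$ does not.

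\paragraph{Conclusion}
Completeness extends from \DBEL{} to \DPAL, by reduction axioms when $\Ki$ is available and by an indexed calculus with rescaling when it is not. For two or more agents, satisfiability is \textsf{NEXPTIME}-complete and model checking is \textsf{PSPACE}-complete, even with commonly known initial depths. We leave open whether the fragment $\LL$ also has a Hilbert system with finitely many schemes that needs neither indices nor rescaling.

\appendix

\section{Axiomatization proofs}\label{app:ax}

The first part of the following lemma is essentially~\cite[Theorem~A.1]{AR}. We prove it in the form used above.

\begin{lmm}\label{lem:static}
Every valid basic formula has a derivation that consists of basic formulas and uses only the upper block of Table~\ref{tab:full}. The same holds for validity over unambiguous depths, after adding the axioms $E_a^e\to\Ki_aE_a^e$.
\end{lmm}
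\begin{proof}
Let $\theta$ be a basic formula with no such derivation, and let $B$ exceed all superscripts of its depth atoms. Treat depth atoms as propositional constants and form the canonical model of the system in the basic language~\cite[Chapter~4]{BRV}. Its states are the maximal consistent sets, its relations are equivalence relations by the \textbf{S5} axioms, and a formula is true at a state exactly when it belongs to it. Some state contains $\neg\theta$.

Put $d(a,\Gamma)=e$ if $E_a^e\in\Gamma$ with $e<B$, and $d(a,\Gamma)=B$ if there is no such $e$. Unique depth makes this well defined. By exact depths, an atom $E_a^e$ or $P_a^e$ with $e<B$ is true under this depth function exactly when it belongs to $\Gamma$. The resulting model therefore refutes $\theta$. With the additional axioms, $a$-related states contain the same atoms $E_a^e$, so the depths are unambiguous.
\end{proof}

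\section{Proofs for Section~\ref{sec:complex}}\label{app:complex}

Let $e$ be the largest superscript of a depth atom in $\varphi$, or $0$ if there is none. By Lemma~\ref{lem:t}, capping all depths of a model at $e+d(\varphi)+1$ does not change the truth of $\varphi$. Capping also preserves unambiguous and common depths. For satisfiability we may thus assume that depths have polynomially many bits.

\begin{prop}\label{prop:nexp}
Satisfiability over $\LL^\infty$ is in \textsf{NEXPTIME} for arbitrary, unambiguous and common depths.
\end{prop}
\begin{proof}
Suppose that $(M,s)\models\varphi$. Let $\theta=t(\varphi)$ have depth $h$ and $N$ distinct subformulas. By Lemma~\ref{lem:t}, $h\le|\varphi|$ and $N=2^{O(|\varphi|)}$.

Build a tree whose nodes are labeled by states of $M$, starting with a root labeled $s$ at level $0$. Consider a node labeled $u$ at a level below $h$, and an agent $a$ such that the node is not itself an $a$-child. For each subformula $\Ki_a\chi$ of $\theta$ that is false at $u$, give the node an $a$-child labeled by a state $u'\sim_au$ refuting $\chi$. Take as $a$-classes the components of the $a$-edges. Each consists of a top node and its $a$-children. Nodes inherit valuations and depths from their labels, which preserves unambiguous and common depths.

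A node at level $j$ agrees with its label on all subformulas of $\theta$ of depth at most $h-j$. We prove this by induction on the subformula. Only $\Ki_a\chi$ needs an argument, and in that case $j<h$. All members of the node's $a$-class have level at most $j+1$, so they agree with their labels on $\chi$. Those labels lie in a single $a$-class of $M$. If $\chi$ holds throughout that class, it holds at all members. If not, the top node has an $a$-child refuting $\chi$.

The root thus satisfies $\theta$, and hence $\varphi$, in a model with at most $(N+1)^h=2^{O(|\varphi|^2)}$ states. Guess such a model in the required class, with capped depths, and evaluate $\varphi$ by constructing the updates explicitly. Each update at most doubles the number of states, so this takes exponential time.
\end{proof}

\begin{prop}\label{prop:pspace}
Model checking over $\LL^\infty$ is in \textsf{PSPACE}.
\end{prop}
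\begin{proof}
We represent an updated model by the input model and a list $\Lambda=(\alpha_1,\dots,\alpha_r)$ of announcements. A candidate state is a pair $x=(\sigma,s)$. Its valuation is that of $s$, and its depths are computable in polynomial time from $s$, $\sigma$ and the numbers $d(\alpha_j)$. Write $\Lambda^-$ and $x^-$ for the results of dropping the last update. We use three mutually recursive procedures. When $r=0$, the first two consult the input model.
\begin{itemize}
\item $\textsc{State}(\Lambda,x)$ decides whether $x$ exists. It checks $\textsc{State}(\Lambda^-,x^-)$ and then, if $r\in\sigma$, checks $\textsc{Eval}(\Lambda^-,x^-,\alpha_r)$.
\item $\textsc{Rel}(\Lambda,a,x,y)$ decides whether two states are $a$-related. It requires $\textsc{Rel}(\Lambda^-,a,x^-,y^-)$. If exactly one of the two histories contains $r$, it also requires that the $a$-class of $x^-$ miss $\alpha_r$. It tests this by enumerating candidate witnesses $z$, calling the three procedures with $\Lambda^-$, and computing the depth of $a$ at $z$.
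\item $\textsc{Eval}(\Lambda,x,\psi)$ follows the truth definition. At a knowledge operator it checks the depth condition, if there is one, and enumerates the class of $x$ using \textsc{State} and \textsc{Rel}. At $[\alpha]\chi$ it evaluates $\alpha$. If $\alpha$ holds, it appends $\alpha$ to $\Lambda$ and evaluates $\chi$ at the positive copy of $x$.
\end{itemize}
Correctness follows from Lemma~\ref{lem:classes}. Let $\|\Lambda\|=\sum_j|\alpha_j|$. Give calls to \textsc{State} and \textsc{Rel} the weight $2\|\Lambda\|+1$, and calls to \textsc{Eval} the weight $2\|\Lambda\|+2|\psi|$. Every recursive call has smaller weight than its caller, where we use $|\alpha|+|\chi|<|[\alpha]\chi|$. The recursion depth is therefore at most $2|\varphi|$, and each call stores polynomially many bits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
For (i), bisimulation invariance lets us restrict attention to models $X$ with a single class. Let $X*\alpha$ be $X\mid\alpha$ if this class misses $\alpha$, and the submodel of positive copies otherwise. Then $X*\alpha$ is empty or has a single class, and it can replace $X\mid\alpha$ in the truth definition.

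We claim that for every such $X$ and every $\varphi$ there is a set $W$ of at most $|\varphi|$ states with the following property: each submodel $Y$ containing $W$ agrees with $X$ on $\varphi$ at all states of $Y$. For atoms take $W=\emptyset$, and for Boolean connectives take unions. For $K_a\psi$ or $\Ki_a\psi$, add to the set for $\psi$ a state refuting $\psi$, if there is one.

For $[\alpha]\psi$, take the set for $\alpha$ in $X$ and the states whose copies form the set for $\psi$ in $X*\alpha$. Add a state satisfying $\alpha\wedge\neg P_a^{d(\alpha)}$, if there is one. Then $Y$ agrees with $X$ on $\alpha$, and misses $\alpha$ exactly when $X$ does. Hence $Y*\alpha$ is a submodel of $X*\alpha$ containing the set for $\psi$, and the claim follows. A satisfiable formula therefore has a model with at most $|\varphi|+1$ states.

To check a model, compute truth sets recursively. For $[\alpha]\psi$, compute the truth set of $\alpha$, build $X*\alpha$, identify states with the same origin and depth, and compute the truth set of $\psi$ there. The identification is a bisimulation. The announcements leading to any model in this computation are disjoint occurrences of subformulas of $\varphi$, so their depths sum to at most $|\varphi|$. Each input state thus has at most $|\varphi|+1$ copies after identification. Every occurrence of a subformula is evaluated once, so the algorithm takes polynomial time. With the small model and capped depths, this puts satisfiability in \textsf{NP}. Hardness is inherited from propositional logic.

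For (ii), again compute truth sets recursively, building the updated models. After an announcement of depth $0$, discard the negative copies, which are disconnected from the positive ones. After every update, identify states that have the same origin, the same depths, and the same class for each agent. Both operations preserve truth at the remaining states, and the second does not merge classes.

Label each $a$-class by the class of the input model it comes from and a set $J$ of update indices, initially empty. If the $j$th announcement has positive depth and a class $C$ does not miss it, add $j$ to the label of $C^1$. In all other cases labels are inherited. By Lemma~\ref{lem:classes}, distinct $a$-classes have distinct labels.

The largest depth of $a$ on a class never increases, and it drops whenever an index is added. Hence $|J|\le D$, and each input class gives rise to at most $(|\varphi|+1)^D$ classes. After identification, each model in the computation has at most
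\[
|S|\cdot\bigl((D+1)(|\varphi|+1)^D\bigr)^{|\mathcal A|}
\]
states. This is polynomial for fixed $D$ and $\mathcal A$.
\end{proof}

\end{document}
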